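\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{A Sharp Delay Bound for Universal Event-Triggering of Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when a stabilizing state feedback can be implemented by an event-triggering rule that knows neither the plant nor a Lyapunov functional. We assume exact state measurements and uniform global asymptotic stability under continuous feedback, but not input-to-state stability. Consider all such systems with delay $\tau$ whose Lipschitz bounds in the current and past states are given nondecreasing functions $\ell_0$ and $\ell_1$ of the state norm, and whose sensitivity to the sampling error is $O(1+\ell_0)$. In dimension at least three, one causal rule stabilizes all of them without Zeno behavior if and only if $\tau\ell_1e^{\tau\ell_0}\le 1/e$ everywhere. Sufficiency holds in every dimension with an explicit rule. If continuous feedback is also locally exponentially stabilizing, this rule has a positive minimum inter-event time on each bounded set of initial data. In particular, a single rule works for every delay-free polynomial plant with a globally stabilizing polynomial feedback.
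\end{abstract}

\section{Introduction}\label{Sec1}

Zhang, Gharesifard, and Braverman~\cite{ZGB} designed an event-triggering rule for nonlinear time-delay systems whose threshold contains the term $ae^{-b(t-t_0)}$. They later proved that it gives global asymptotic stability without Zeno behavior for all positive $a$ and $b$~\cite{Note}. If the state-dependent part of the threshold is dropped, the rule contains no information about the plant. One fixed rule therefore serves a whole class of systems, and we call it \emph{universal} for that class. The class in~\cite{Note} is defined by a Lyapunov functional certifying input-to-state stability (ISS) with respect to the sampling error. This assumption, standard since~\cite{Tabuada}, is much stronger than stability under continuous feedback. Without it, even arbitrarily small decaying exponentials can drive a globally exponentially stable system to infinity~\cite{TH}.

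Other designs also need more than stability under continuous feedback. The dynamic thresholds in~\cite{PANT,Girard,LJ} rest on ISS estimates. A known control Lyapunov function replaces ISS in~\cite{PM}, and the result of~\cite{BP} for time-delay systems is semiglobal and practical. Unknown plants are treated in~\cite{DPT} when they are linear, and in~\cite{SB} for funnel tracking when they are fully actuated.

We determine when a universal rule exists if only stability under continuous feedback and Lipschitz bounds are known. The state is measured exactly and continuously, and there are no disturbances. For the classes defined in Section~\ref{Sec2}, the results are as follows.
\begin{itemize}
\item If the Lipschitz bounds satisfy $\tau\ell_1e^{\tau\ell_0}\le1/e$, an explicit rule is universal. It keeps the inter-event times away from zero whenever continuous feedback is locally exponentially stabilizing (Theorem~\ref{Thm1}). Delay-free systems with any prescribed growth are included.
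\item If this inequality fails and the dimension is at least three, no causal rule is universal (Theorem~\ref{Thm2}), although each individual system has a rule that stabilizes it.
\item For constant bounds satisfying the inequality, let $\lambda^*$ be the least real root of $\lambda=\ell_0+\ell_1e^{\lambda\tau}$. The threshold $ae^{-b(t-t_0)}$ is universal if $b>\lambda^*$. In dimension at least three, it is not universal if $b<\lambda^*$ (Theorem~\ref{Thm3}).
\end{itemize}

Section~\ref{Sec2} states the problem and the new rule. Section~\ref{Sec3} develops a Halanay-type inequality that runs backward in time, and Section~\ref{Sec4} uses it to prove the main results. An example and conclusions follow in Sections~\ref{Sec5} and~\ref{Sec6}.

\section{Problem Formulation}\label{Sec2}

Let $\mathbb{R}^+=[0,\infty)$ and let $\|\cdot\|$ be the Euclidean norm. Fix $\tau>0$ and a dimension $n$. The space $\mathcal{C}$ of continuous maps $[-\tau,0]\to\mathbb{R}^n$ carries the supremum norm $\|\cdot\|_\tau$, and $x_t\in\mathcal{C}$ is given by $x_t(s)=x(t+s)$. The classes $\mathcal{K}$, $\mathcal{K}_\infty$, $\mathcal{KL}$ and the Dini derivative $\mathrm{D}^+$ have their usual meanings.

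As in~\cite{ZGB,Note}, we study the sampled-data system
\begin{equation}\label{sys}
\dot x(t)=f\big(t,x_t,k(x(t_i))\big),\quad t\in[t_i,t_{i+1}),\qquad x_{t_0}=\varphi\in\mathcal{C},
\end{equation}
with $t_0\ge0$ and sampling error $\epsilon(t)=x(t_i)-x(t)$. We call the pair $(f,k)$ a \emph{loop}, and write
\[
G(t,\phi,v)=f(t,\phi,k(v)),\qquad F(t,\phi)=G(t,\phi,\phi(0)).
\]
Continuous feedback gives the system
\begin{equation}\label{nom}
\dot y(t)=F(t,y_t).
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{Asm}
\mbox{}
\begin{itemize}
\item[(i)] $G$ is continuous, $G(t,0,0)=0$, and there is a nondecreasing $L:\mathbb{R}^+\to(0,\infty)$ such that
\[
\|G(t,\phi,v)-G(t,\psi,w)\|\le L(R)\big(\|\phi-\psi\|_\tau+\|v-w\|\big)
\]
whenever $t\ge0$ and $\phi,\psi,v,w$ have norm at most $R$.
\item[(ii)] There is a $\beta\in\mathcal{KL}$ such that every solution of~\eqref{nom} starting at a time $s\ge0$ satisfies $\|y_t\|_\tau\le\beta(\|y_s\|_\tau,t-s)$ for $t\ge s$.
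\end{itemize}
\end{assumption}

Note that $\beta(R,0)\ge R$. System~\eqref{nom} is \emph{locally exponentially stable} (LES) if there are $r_0,M,\mu>0$ such that $\|y_s\|_\tau\le r_0$ implies $\|y_t\|_\tau\le Me^{-\mu(t-s)}\|y_s\|_\tau$ for $t\ge s$.

A \emph{triggering rule} assigns to $t_0$ and to each continuous trajectory $x$ a finite or infinite sequence of event times $t_0<t_1<\cdots$. It must be causal: the event times in $[t_0,t]$ depend only on $x$ restricted to $[t_0-\tau,t]$. The rule may use $k$, $\tau$, and unlimited memory, but it sees $f$ only through the trajectory. After a last event, the input is held forever. \emph{Zeno behavior} means that the event times have a finite accumulation point. A rule is \emph{universal} for a set of loops if, for each loop in the set, every solution of~\eqref{sys} exists on $[t_0,\infty)$, is free of Zeno behavior, and tends to zero.

Our positive results give more. We call~\eqref{sys} \emph{uniformly globally asymptotically stable} (UGAS) if, uniformly in $t_0$, its zero solution is stable and the solutions from each bounded subset of $\mathcal{C}$ are uniformly bounded and converge uniformly to zero. As in~\cite{Note}, this concerns $x$ only, and the rule is initialized at $t_0$.

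We now specify the prior knowledge. Let $\ell_0,\ell_1:\mathbb{R}^+\to\mathbb{R}^+$ be nondecreasing, with $\ell_0(0)+\ell_1(0)>0$. The class $\mathcal{P}(\ell_0,\ell_1)$ consists of the loops that satisfy Assumption~\ref{Asm} and, for some $K>0$,
\begin{align}
\|F(t,\phi)-F(t,\psi)\|&\le\ell_0(R)\|\phi(0)-\psi(0)\|+\ell_1(R)\|\phi-\psi\|_\tau,\label{LipF}\\
\|G(t,\phi,v)-F(t,\phi)\|&\le K\big(1+\ell_0(R)\big)\|v-\phi(0)\|\label{LipG}
\end{align}
whenever $\phi(0)$, $\psi(0)$, and $v$ have norm at most $R$. Here $K$, $L$, and $\beta$ vary from loop to loop and are unknown to the rule. Globally Lipschitz loops are covered by constant $\ell_0,\ell_1$, and delay-free loops by $\ell_1=0$. The decisive condition will be
\begin{equation}\label{crit}
\tau\,\ell_1(R)\,e^{\tau\ell_0(R)}\le\frac1e\qquad\text{for all }R\ge0.
\end{equation}

The rule of~\cite{ZGB,Note} generates an event when
\begin{equation}\label{old}
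\chi(\|\epsilon\|)=\sigma\alpha_1(\|x\|)+\chi\big(ae^{-b(t-t_0)}\big),
\end{equation}
where $\chi,\alpha_1\in\mathcal{K}$ and $\sigma\ge0$. For $\sigma=0$ this reads $\|\epsilon\|=ae^{-b(t-t_0)}$. We keep this form and let the decay rate adapt. Given $a,b>0$ and $\omega\in\mathcal{K}_\infty$, define
\begin{equation}\label{rule}
\left\{\begin{aligned}
t_{i+1}&=\inf\{t>t_i\mid\|x(t)-x(t_i)\|=\rho(t)\},\\
\dot\rho(t)&=-\big[\eta(t)+\omega(\|x(t)\|)\big]\rho(t),\qquad\rho(t_0)=a,\\
\eta(t)&=\min\{b,\ t_1-t_0,\dots,t_i-t_{i-1}\},\qquad t\in[t_i,t_{i+1}).
\end{aligned}\right.
\end{equation}
The term $\omega$ makes the threshold fall quickly while the state is large. The term $\eta$ slows its decay once short inter-event times have been observed. Besides the last sample and its time, the rule stores only two scalars, and it does not use $\tau$.

Under~\eqref{rule}, the solution is built one hold interval at a time. Its maximal interval of existence is finite only if the event times accumulate or the state is unbounded. On that interval, $\rho$ and $\eta$ are nonincreasing and $\|\epsilon\|\le\rho\le a$.

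\section{Backward Halanay-Type Inequality}\label{Sec3}

The first lemma gives a condition under which a point reached by a perturbed solution is also reached, at the same time, by an exact solution with nearby initial data.

\begin{lemma}\label{Lem1}
Let $x:[s-\tau,T]\to\mathbb{R}^n$ be continuous, and absolutely continuous on $[s,T]$ with $\dot x(t)=F(t,x_t)+d(t)$. Let $w:[s-\tau,T]\to(0,\infty)$ be nonincreasing and Lipschitz. Suppose that there are $\gamma_0(t)\ge0$ and $\gamma_1\ge0$ such that, for almost all $t\in[s,T]$,
\[
\|F(t,x_t+\phi)-F(t,x_t)\|\le\gamma_0(t)\|\phi(0)\|+\gamma_1\|\phi\|_\tau\quad\text{whenever }\|\phi\|_\tau\le w(s),
\]
and
\begin{equation}\label{Hal}
-\dot w(t)\ge\gamma_0(t)w(t)+\gamma_1w(t-\tau)+\|d(t)\|.
\end{equation}
Then~\eqref{nom} has a solution $y$ with $y(T)=x(T)$ and $\|y_s-x_s\|_\tau\le w(s)$. Consequently,
\[
\|x(T)\|\le\beta\big(\|x_s\|_\tau+w(s),\,T-s\big).
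\]
\end{lemma}

\begin{proof}
Let $\mathcal{Z}$ be the set of continuous $z:[s-\tau,T]\to\mathbb{R}^n$ that are constant on $[s-\tau,s]$ and satisfy $\|z(t)\|\le w(t)$ on $[s,T]$. It is nonempty, closed, bounded, and convex. Define
\[
(\mathcal{T}z)(t)=-\int_{\max\{t,s\}}^T\big[F(r,x_r+z_r)-F(r,x_r)-d(r)\big]\,\mathrm{d}r.
\]
Since $w$ is nonincreasing, $\|z_r\|_\tau\le\min\{w(s),w(r-\tau)\}$ for $z\in\mathcal{Z}$. By~\eqref{Hal}, the integrand has norm at most $-\dot w(r)$. Hence $\mathcal{T}$ maps $\mathcal{Z}$ into itself, and its image is equi-Lipschitz. It is continuous by Assumption~\ref{Asm}(i), so Schauder's theorem gives a fixed point $z$. Then $y=x+z$ solves~\eqref{nom} on $[s,T]$, and $z(T)=0$.
\end{proof}

For constants $L_0,L_1\ge0$ with $L_0+L_1>0$, the characteristic equation associated with~\eqref{Hal} is
\begin{equation}\label{char}
\lambda=L_0+L_1e^{\lambda\tau}.
\end{equation}
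With $\xi=\tau(\lambda-L_0)$, it becomes $\xi e^{-\xi}=\tau L_1e^{\tau L_0}$. Thus it has a real root if and only if $\tau L_1e^{\tau L_0}\le1/e$. There are at most two real roots, and they are positive. We denote the least one by $\lambda^*$.

\begin{lemma}\label{Lem2}
Suppose that~\eqref{LipF} holds with constants $\ell_0=L_0$ and $\ell_1=L_1$, that~\eqref{char} has a real root, and that $\nu>\lambda^*$. There is a constant $C_\nu$, depending only on $\nu,L_0,L_1,\tau$, with the following property. If $\dot x=F(t,x_t)+d(t)$ and $\|d(t)\|\le De^{-\nu(t-s)}$ on $[s,T]$, where $D>0$, then
\[
\|x(T)\|\le\beta\big(\|x_s\|_\tau+C_\nu D,\,T-s\big).
\]
\end{lemma}

\begin{proof}
After decreasing $\nu$ slightly if necessary, we have $\Delta:=\nu-L_0-L_1e^{\nu\tau}\ne0$. Since $\nu>\lambda^*>0$, the function $w_0(t)=Ce^{-\lambda^*t}+e^{-\nu t}/\Delta$ is positive and decreasing on $[-\tau,\infty)$ when $C$ is large. It satisfies
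\[
-\dot w_0(t)=L_0w_0(t)+L_1w_0(t-\tau)+e^{-\nu t}.
\]
Apply Lemma~\ref{Lem1} with $w(t)=Dw_0(t-s)$, and put $C_\nu=w_0(0)$.
\end{proof}

When~\eqref{char} has no real root, an equation with the same Lipschitz bounds can erase its initial state in finite time. To state this, fix a smooth $\vartheta:\mathbb{R}\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $T\ge0$, let
\[
W_T(t)=\vartheta(t/\tau)\,\vartheta\big((T-t)/\tau\big).
\]
Put $c(T)=v_T(T)$, where $v_T$ solves
\begin{equation}\label{window}
\dot v_T(t)=-W_T(t)\big[L_0v_T(t)+L_1v_T(t-\tau)\big],\qquad v_T=1\text{ on }[-\tau,0].
\end{equation}

\begin{lemma}\label{Lem3}
If~\eqref{char} has no real root, then $c(T)=0$ for some $T>0$. If~\eqref{char} has a real root, then either $c$ has a zero, or $c(T)e^{\lambda T}\to0$ as $T\to\infty$ for every $\lambda<\lambda^*$.
\end{lemma}

\begin{proof}
Let $v$ solve~\eqref{window} with $\vartheta(t/\tau)$ in place of $W_T(t)$. Then $v_T=v$ on $[-\tau,T-\tau]$.

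Suppose that $v$ has a first zero $t^*$, and take $T=t^*+\tau$. On $[t^*,T]$ we have $v_T(t-\tau)\ge0$, so $\dot v_T\le-L_0W_Tv_T$. Since $v_T(t^*)=0$, this gives $c(T)\le0$. The function $c$ is continuous and $c(0)=1$, so it has a zero.

Otherwise $v$ is positive, and therefore nonincreasing. We use a standard iteration from oscillation theory~\cite{GL}. Let $\lambda_0=0$ and $\lambda_{j+1}=L_0+L_1e^{\lambda_j\tau}$; this sequence is nondecreasing. If $-\dot v\ge\lambda_jv$ on $[j\tau,\infty)$, then $v(t-\tau)\ge e^{\lambda_j\tau}v(t)$ for $t\ge(j+1)\tau$, and hence $-\dot v\ge\lambda_{j+1}v$ there. By induction, this holds for all $j$. For $t\ge(j+1)\tau$, integration over $[t,t+\tau/2]$ gives
\[
v(t)\ge\frac{L_1\tau}{2}\,v(t-\tau/2)\ge\frac{L_1\tau}{2}\,e^{\lambda_j\tau/2}\,v(t).
\]
So $\{\lambda_j\}$ is bounded if $L_1>0$, and it is trivially bounded if $L_1=0$. Its limit is a real root of~\eqref{char}, which proves the first assertion. Given $\lambda<\lambda^*$, choose $j$ with $\lambda_j>\lambda$. Gronwall's inequality on $[T-\tau,T]$ gives
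\[
|c(T)|\le e^{(L_0+L_1)\tau}v(T-2\tau)=O(e^{-\lambda_jT}),
\]
which proves the second assertion.
\end{proof}

\begin{remark}
Lemmas~\ref{Lem1} and~\ref{Lem2} adapt a known principle: a perturbed trajectory is shadowed by an exact one if its errors decay faster than the flow can contract (see Bena\"im and Hirsch~\cite{BH}, and~\cite{BDPS} for weighted shadowing in delay equations). The constant $1/e$ is classical in oscillation theory~\cite{GL} and in the theory of small delays going back to Ryabov and Driver~\cite{Driver,Pituk}. Our contribution is the rule~\eqref{rule} and the proof that the same constant limits every causal triggering rule.
\end{remark}

\section{Main Results}\label{Sec4}

We start with the properties of the rule~\eqref{rule}. For $R>1$, put $\Lambda_R=L(\beta(R,0)+1)$ and choose $T_R>0$ with $\beta(R,T_R)\le R-1$.

\begin{theorem}\label{Thm1}
Let Assumption~\ref{Asm} hold, and let the event times be given by~\eqref{rule} with $a,b>0$ and $\omega\in\mathcal{K}_\infty$. Assume one of the following:
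\begin{itemize}
\item[(a)] the loop belongs to a class $\mathcal{P}(\ell_0,\ell_1)$ satisfying~\eqref{crit}, and $\omega(R)/(1+\ell_0(R+a))\to\infty$ as $R\to\infty$;
\item[(b)] the system $\dot x=G(t,x_t,x+\epsilon)$ is ISS with respect to $\epsilon$, uniformly in $t_0$;
\item[(c)] $\omega(R-1)\ge2R\Lambda_R(2\Lambda_RT_R+a)$ for an unbounded set of values of $R$.
\end{itemize}
Then system~\eqref{sys} is UGAS and free of Zeno behavior. If~\eqref{nom} is also LES, then for every $r>0$ there are $T^*,C>0$ such that all solutions with $\|\varphi\|_\tau\le r$ satisfy
\[
t_{i+1}-t_i\ge T^*\quad\text{for all }i,\qquad\|x(t)\|\le Ce^{-\min\{b,T^*\}(t-t_0)}\quad\text{for all }t\ge t_0.
\]
\end{theorem}

\begin{proof}
Fix $r>0$ and consider solutions with $\|\varphi\|_\tau\le r$. All constants below are independent of $t_0$ and of such $\varphi$.

Let $y$ solve~\eqref{nom} with $y_s=x_s$. As long as $x_t$, $y_t$, and the held sample have norm at most $\bar R$, we have $\|\dot x-\dot y\|\le L(\bar R)(2\|x_t-y_t\|_\tau+\rho(s))$. Gronwall's inequality then gives
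\begin{equation}\label{compare}
\|x_t-y_t\|_\tau\le\tfrac12\rho(s)\,e^{2L(\bar R)(t-s)}.
\end{equation}

\emph{Step 1: the solutions are uniformly bounded on their intervals of existence.} Under (b), this follows from $\|\epsilon\|\le a$. Under (a), put $d(t)=G(t,x_t,x(t_i))-F(t,x_t)$. By~\eqref{LipG},
\[
\|d(t)\|\le K\big(1+\ell_0(\|x(t)\|+a)\big)\rho(t).
\]

Suppose first that (a) holds with $\ell_1\equiv0$. Choose $R>r$ so that $\omega(R')\ge(K+1)(1+\ell_0(R'+a))$ for all $R'\ge R$. If $\|x(T)\|>R$, let $s$ be the last time before $T$ with $\|x(s)\|=R$. On $[s,T]$, inequality~\eqref{Hal} holds with $w=\rho$, $\gamma_0(t)=\ell_0(\|x(t)\|+a)$, and $\gamma_1=0$. Since $F(t,\phi)$ depends on $\phi$ only through $\phi(0)$, we may replace $x$ and $w$ on $[s-\tau,s]$ by their values at $s$. Lemma~\ref{Lem1} gives $\|x(T)\|\le\beta(R+a,0)$.

Suppose next that (a) holds with $\ell_1\not\equiv0$. By~\eqref{crit} and monotonicity, $L_0=\sup\ell_0$ and $L_1=\sup\ell_1$ are finite, and~\eqref{char} has a real root. With $\Lambda=\max\{L_0+L_1,K(1+L_0)\}$, we have
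\[
\|d(t)\|\le\Lambda\rho(t),\qquad\|\dot x(t)\|\le\Lambda(\|x_t\|_\tau+a).
\]
Fix $\nu>\lambda^*$, put $c_0=e^{-2\Lambda\tau}\min\{\tau,1/(4\Lambda)\}$, and choose $R>\max\{r,a\}$ with $c_0\,\omega(R/2)\ge\nu\tau$. If $\|x(T)\|>R$, let $s$ be the last time before $T$ with $\|x_s\|_\tau=R$. On $[s,T]$ we then have $\|x_t\|_\tau\ge R$ and $\|\dot x\|\le2\Lambda\|x_t\|_\tau$.

The rule sees $\|x(t)\|$ rather than $\|x_t\|_\tau$, so we must show that $\|x(t)\|$ is large often enough. Let $m_j=\|x_{s+j\tau}\|_\tau$ and $I_j=[s+(j-1)\tau,s+j\tau]$ for $s+j\tau\le T$. For $j\ge1$, Gronwall's inequality gives
\[
m_j\le e^{2\Lambda\tau}m_{j-1},\qquad\|\dot x\|\le2\Lambda e^{2\Lambda\tau}m_{j-1}\ \text{ on }I_j.
\]
The maximum of $\|x\|$ on $I_j$ is $m_j$. Hence $\|x\|\ge m_j/2\ge R/2$ on a subinterval of $I_j$ of length at least
\[
\min\Big\{\tau,\ \frac{m_j}{4\Lambda e^{2\Lambda\tau}m_{j-1}}\Big\}\ge c_0\frac{m_j}{m_{j-1}}.
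\]
Since $m_J\ge R=m_0$, the inequality of arithmetic and geometric means gives $\sum_{j=1}^Jm_j/m_{j-1}\ge J$. Therefore $\int_s^{s+J\tau}\omega(\|x\|)\,\mathrm{d}t\ge\nu J\tau$, and $\rho(t)\le ae^{\nu\tau}e^{-\nu(t-s)}$ on $[s,T]$. Lemma~\ref{Lem2} gives $\|x(T)\|\le\beta(R+C_\nu\Lambda ae^{\nu\tau},0)$.

Finally, suppose that (c) holds, and take $R\ge r+1$ from the set in (c). If $\|x\|$ ever reaches $R$, let $s$ be the first such time. Before $s$ the speed is at most $2R\Lambda_R$, so the state has spent time at least $1/(2R\Lambda_R)$ in the region $R-1\le\|x\|\le R$. Thus
\[
\rho(s)\le ae^{-a}e^{-2\Lambda_RT_R}\le e^{-2\Lambda_RT_R}.
\]
By~\eqref{compare}, $\|x_t-y_t\|_\tau\le1/2$ on $[s,s+T_R]$ as long as $\|x\|\le\beta(R,0)+1$. Hence this bound is not attained on that interval, and $\|x_{s+T_R}\|_\tau\le R$. As $\rho$ is nonincreasing, the argument repeats on all later intervals of length $T_R$.

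\emph{Step 2: absence of Zeno behavior and UGAS.} From now on, $R\ge r$ denotes the bound from Step~1. Put $\bar L=L(\beta(R,0))$, $V=2\bar LR$, and $\Gamma=b+\omega(R)$. Since $\|\dot x\|\le V$,
\begin{equation}\label{basic}
\rho(t)\ge\rho(s)e^{-\Gamma(t-s)}\quad(t\ge s),\qquad t_{i+1}-t_i\ge\rho(t_{i+1})/V.
\end{equation}
So the event times cannot accumulate, and the solution exists on $[t_0,\infty)$.

By~\eqref{basic} and monotonicity of $\rho$, we have $\eta(t)\ge\min\{b,\rho(t)/V\}\ge c_1\rho(t)$, where $c_1=\min\{b/a,1/V\}$. Thus $\dot\rho\le-c_1\rho^2$, and $\rho(s)\le1/(c_1(s-t_0))$. Inequality~\eqref{compare} now yields
\[
\|x_{s+T}\|_\tau\le\beta(R,T)+\frac{e^{2\bar LT}}{c_1(s-t_0)}\qquad\text{for all }s>t_0,\ T\ge0.
\]
Taking first $T$ and then $s-t_0$ large proves uniform convergence.

For stability we use the argument of~\cite{Note}, which combines attractivity with a growth bound. From $\|\dot x(t)\|\le2\bar L\sup_{t_0-\tau\le s\le t}\|x(s)\|$, we get $\|x(t)\|\le\|\varphi\|_\tau e^{2\bar L(t-t_0)}$. Given $\varepsilon>0$, choose $T$ so that $\|x(t)\|<\varepsilon$ for $t\ge t_0+T$. If $\|\varphi\|_\tau<\min\{r,\varepsilon e^{-2\bar LT}\}$, then $\|x(t)\|<\varepsilon$ for all $t\ge t_0$.

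\emph{Step 3: the inter-event times.} Let~\eqref{nom} be LES. Fix $T>0$ with $Me^{-\mu T}\le1/4$, and put $h=(\ln2)/(2T)$ and $E=e^{2\bar LT}$. By Step~2, there is a $T_1\ge\tau$ such that $\|x_s\|_\tau\le r_0$ and $\omega(\|x(s)\|)\le h$ for $s\ge t_0+T_1$. For such $s$ and $t=s+T$, inequality~\eqref{compare} gives
\begin{equation}\label{rec}
\|x_t\|_\tau\le\tfrac14\|x_s\|_\tau+E\rho(s).
\end{equation}
We claim that $Z(t)=\|x_t\|_\tau/\rho(t)$ is uniformly bounded. On $[t_0,t_0+T_1+T]$, we have $Z\le(R/a)e^{\Gamma(T_1+T)}$.

Consider a later time $t=s+T$ with $\eta(t)>h$. The events up to time $t$ are more than $h$ apart, so $[s-\tau,t]$ meets at most $n_0=(T+\tau)/h+2$ hold intervals. On each intersection, $x$ stays within $\rho(s-\tau)$ of the held sample. Hence $\|x_s\|_\tau\le\|x_t\|_\tau+2n_0\rho(s-\tau)$. Substitution in~\eqref{rec} gives
\begin{equation}\label{Z1}
Z(t)\le\tfrac43\big(\tfrac12n_0+E\big)e^{\Gamma(T+\tau)}.
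\end{equation}
Let $C_1$ be the larger of these two bounds on $Z$.

Now let $s\ge t_0+T_1$ be arbitrary. If $\eta(s)>h$, then $Z(s)\le C_1$, and~\eqref{rec} gives $Z(s+T)\le C_2:=e^{\Gamma T}(C_1+E)$. If $\eta(s)\le h$, then $\rho(s)\le e^{2hT}\rho(s+T)=2\rho(s+T)$, and~\eqref{rec} gives
\begin{equation}\label{Z2}
Z(s+T)\le\tfrac12Z(s)+2E.
\end{equation}
Induction over intervals of length $T$ shows that $Z\le C_3:=\max\{C_2,4E\}$, as claimed.

It follows that $\|\dot x(t)\|\le\bar L(2C_3+1)\rho(t)$. Integrating over a hold interval and using~\eqref{basic}, we obtain
\[
e^{-\Gamma(t_{i+1}-t_i)}\le\frac{\rho(t_{i+1})}{\rho(t_i)}\le\bar L(2C_3+1)(t_{i+1}-t_i).
\]
Hence $t_{i+1}-t_i\ge T^*$, where $T^*>0$ solves $\bar L(2C_3+1)T^*e^{\Gamma T^*}=1$. Finally, $\eta\ge\min\{b,T^*\}$ and $\|x\|\le C_3\rho$ give the exponential estimate.
\end{proof}

\begin{corollary}\label{Cor}
Fix $a=b=1$ and $\omega(s)=e^s-1$ in~\eqref{rule}. With this one rule, and in every dimension, the conclusions of Theorem~\ref{Thm1} hold for:
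\begin{itemize}
\item[1)] all polynomial $f(x,u)$ and $k(x)$ such that the origin of $\dot y=f(y,k(y))$ is globally asymptotically stable;
\item[2)] all loops in $\mathcal{P}(L_0,L_1)$, for any constants and delay with $\tau L_1e^{\tau L_0}\le1/e$;
\item[3)] all loops, with any delay, that satisfy Assumption~\ref{Asm} and either are ISS as in (b) or have $\Lambda_R$ and $T_R$ bounded by a polynomial for large $R$.
\end{itemize}
\end{corollary}

\begin{proof}
For an autonomous, locally Lipschitz ordinary differential equation, global asymptotic stability implies a $\mathcal{KL}$ estimate. So each loop in 1) belongs to $\mathcal{P}(\ell_0,0)$ for some polynomial $\ell_0$. Condition (a) covers 1) and 2), and conditions (b) and (c) cover 3).
\end{proof}

\begin{remark}
The Lyapunov assumption of~\cite{ZGB,Note} implies (b), by~\cite[Theorem~1]{ZGB}. The lower bound on the inter-event times in~\cite{ZGB} requires $b$ to be smaller than a Lyapunov decay rate. The analysis in~\cite{Note} allows every $b$, but for large $b$ it only excludes Zeno behavior. For LES loops, Theorem~\ref{Thm1} gives a positive lower bound with no tuning. Condition (c) shows that ISS is never needed for an individual loop: under Assumption~\ref{Asm}, some $\omega\in\mathcal{K}_\infty$ satisfies (c) at all integers $R\ge2$.
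\end{remark}

\begin{remark}
The bound $T^*$ can be extremely small for large initial data, but this is a transient effect. For large times, Step~3 applies with $\bar L=L(\beta(1,0))$ and $\Gamma=b+h$. Since $\eta$ is monotone, either~\eqref{Z1} or~\eqref{Z2} then holds at all large times. Thus, for an LES loop, the inter-event times eventually exceed a positive number that is independent of $\varphi$, $a$, and $\omega$.
\end{remark}

Outside the range~\eqref{crit}, condition (c) requires a function $\omega$ that depends on the loop. The next theorem shows that no other design avoids such a dependence.

\begin{theorem}\label{Thm2}
Let $n\ge3$. A universal triggering rule for $\mathcal{P}(\ell_0,\ell_1)$ exists if and only if~\eqref{crit} holds. If~\eqref{crit} fails, then for every rule there is a loop in the class for which~\eqref{sys} has a solution that is unbounded or exhibits Zeno behavior. The loop can be chosen so that $k(x)=x_1$, $f$ is a smooth, bounded, time-invariant function of $x(t)$, $x(t-\tau)$, and $u$, and~\eqref{nom} is LES.
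\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{Thm1}(a). For necessity, we record the response of the rule to one unbounded trajectory. We then build a loop that produces this trajectory when it is sampled at the recorded times.

Suppose that~\eqref{crit} fails at $R=R_0$. Choose $\varrho\in(0,1)$ so close to $1$ that~\eqref{char} has no real root for
\[
L_0=\varrho\,\ell_0(R_0),\qquad L_1=\varrho\,\ell_1(R_0).
\]
Let $\kappa\in(0,1)$ be a small constant. It is specified in Step~2 and does not depend on the rule. Put $Q=3/\kappa$, and apply the rule with $t_0=0$ and $k(x)=x_1$ to the trajectory
\[
\bar x(t)=(t,0,Q,0,\dots,0)^\top,\qquad t\ge-\tau.
\]
Let $\{t_i\}$ be the resulting event times, and let $N(t)$ be their number in $[0,t]$, including $t_0$. Until Step~4, we assume that $N(t)$ is finite for all $t$.

\emph{Step 1: a scalar equation.} We construct smooth functions $A(p)$, $B(p)$, and $g(p,u)$ with two properties:
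\begin{itemize}
\item[(P1)] $g(t,t_i)=0$ for $t\in[t_i,t_{i+1})$;
\item[(P2)] no solution, on any half-line, of
\begin{equation}\label{scalar}
\dot\zeta(t)=A(t)\zeta(t)+B(t)\zeta(t-\tau)+g(t,t)
\end{equation}
tends to zero as $t\to\infty$.
\end{itemize}
Fix a smooth $\Psi:\mathbb{R}^2\to\mathbb{R}^+$ supported in $[\frac12,\frac34]\times[-\frac14,\frac14]$, with $\int\Psi(r,0)\,\mathrm{d}r=1$. We divide $\mathbb{R}^+$ into consecutive stages, and the three functions vanish except where specified. For a stage starting at $S$, use Lemma~\ref{Lem3} to choose $T$ with
\begin{equation}\label{star}
2\,|c(T)|\,N(S+\tau+T+1)\le\kappa,
\end{equation}
and put $P=S+\tau+T$. The stage has four parts.
\begin{enumerate}
\item On $[S,S+\tau]$ all three functions vanish, so $\zeta$ is constant.
\item On $[S+\tau,P]$, set $A(p)=-L_0W_T(p-S-\tau)$ and $B(p)=-L_1W_T(p-S-\tau)$. Then $\zeta(P)=c(T)\zeta(S)$.
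\item The event times cut $[P,P+1]$ into at most $N(P+1)$ intervals. For $p$ in such an interval $[\alpha,\alpha+l]$, set
\[
g(p,u)=\kappa l\,\Psi\Big(\frac{p-\alpha}{l},\frac{p-u}{l}\Big).
\]
Then $\zeta(P+1)=\zeta(P)+\delta$, where $\delta=\kappa\sum l^2\ge\kappa/N(P+1)$ by the Cauchy--Schwarz inequality.
\item On $[P+1,P+1+T']$, set $A(p)=\kappa W_{T'}(p-P-1)$, with $T'$ so large that $\zeta$ is multiplied by at least $2/\delta$. The next stage starts at $P+1+T'$.
\end{enumerate}
If $t\in[t_i,t_{i+1})$ lies in $[\alpha+l/2,\alpha+3l/4]$, then $t_i\le\alpha$, and so $(t-t_i)/l\ge1/2$. This proves (P1). If $|\zeta(S)|\le1$, then $\zeta(P+1)\ge\delta/2$ by~\eqref{star}, and $\zeta\ge1$ at the end of the stage. So $|\zeta|$ reaches $1$ in every complete stage, which proves (P2).

We have $|A|\le L_0+\kappa$ and $|B|\le L_1$. Moreover, $|A'|+|B'|\le C$ and $|g|+\|\nabla g\|\le C\kappa$. Here and below, $C$ depends only on $L_0$, $L_1$, $\tau$, $\vartheta$, and $\Psi$.

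\emph{Step 2: the loop.} Let $\sat$ be a smooth odd function with $\sat(r)=r$ for $|r|\le\kappa$, $0\le\sat'\le1$, and $|\sat|\le2\kappa$. Put $\theta(q)=\vartheta(\kappa q-1)$, which equals $0$ for $q\le1/\kappa$ and $1$ for $q\ge2/\kappa$. Write $(p,z,q)$ for the first three coordinates of $x$, so that $k(x)=p$. Define $f$ by
\begin{equation}\label{plant}
\begin{aligned}
\dot p&=\theta(q)-\kappa(1-\theta(q))\sat(p),\\
\dot z&=\theta(q)\big[A(p)\sat(z)+B(p)\sat(z(t-\tau))+g(p,u)\big]-\kappa(1-\theta(q))\sat(z),\\
\dot q&=-\sat(q)\big[\sat(q-Q)^2+\sat(z)^2\big],
\end{aligned}
\end{equation}
and $\dot x_j=-\kappa\sat(x_j)$ for $j>3$. This function is smooth, bounded, and globally Lipschitz, and it vanishes at the origin. Hence Assumption~\ref{Asm}(i) and~\eqref{LipG} hold.

To check~\eqref{LipF}, set $u=p$. The derivative with respect to the delayed state has norm at most $L_1$. The Jacobian with respect to the current state is the sum of a matrix with the single entry $\theta(q)A(p)\sat'(z)$ and a matrix of norm at most $C\kappa$. Indeed, $\theta'$, $\sat$, and $\nabla g$ are all $O(\kappa)$. After enlarging $C$, the Jacobian has norm at most $L_0+C\kappa$. On the ball $\|x\|\le1/\kappa$, where $\theta=0$, its norm is at most $C\kappa$ and there is no delayed term. Choose $\kappa$ so that
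\[
1/\kappa\ge R_0,\qquad C\kappa\le(1-\varrho)\big(\ell_0(0)+\ell_1(0)\big).
\]
Since $\|\phi(0)-\psi(0)\|\le\|\phi-\psi\|_\tau$, the bound on the ball gives~\eqref{LipF} for $R<R_0$, and the global bounds give it for $R\ge R_0$.

\emph{Step 3: stability under continuous feedback.} Let $u=p$. Near the origin, $\dot p=-\kappa p$, $\dot z=-\kappa z$, and $\mathrm{D}^+|q|\le-\kappa^2|q|$. The coordinates $x_j$ with $j>3$ are decoupled, tend to zero, and do so exponentially near zero. Thus the system is LES.

Along any solution, $q$ keeps its sign and $|q|$ is nonincreasing, so $q$ has a limit $q_\infty$. Suppose that $q_\infty\ne0$. The last equation of~\eqref{plant} gives
\[
\int^\infty\big[\sat(q-Q)^2+\sat(z)^2\big]\,\mathrm{d}t<\infty,
\]
so $q_\infty=Q$. Also, $\mathrm{D}^+|z|$ is bounded above by a constant $C'>0$. If $|z(t)|\ge\varepsilon$, then $|z|\ge\varepsilon/2$ on $[t-\varepsilon/(2C'),t]$, and finiteness of the integral therefore forces $z\to0$. For large $t$ we then have $\theta(q)=1$, $\sat(z)=z$, and $p(t)=t-t'$ for some constant $t'$. Consequently $\zeta(t)=z(t+t')$ solves~\eqref{scalar} on a half-line and tends to zero. This contradicts (P2).

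Hence $q\to0$. Eventually $\theta(q)=0$, and then $p,z\to0$. So all solutions converge to zero.

To see that convergence is uniform, recall that $f$ is bounded. At time $\tau$, the states arising from a bounded set of initial functions therefore lie in a compact subset of $\mathcal{C}$. By continuous dependence, each point of this subset has a neighborhood whose solutions enter the region of exponential stability within a common time. A finite cover gives uniform convergence and uniform boundedness. Together with stability, these properties yield the $\mathcal{KL}$ estimate in Assumption~\ref{Asm}(ii). The loop thus belongs to $\mathcal{P}(\ell_0,\ell_1)$.

\emph{Step 4: failure of the rule.} Along $\bar x$, the held input on $[t_i,t_{i+1})$ is $u=t_i$. By (P1), the right-hand side of~\eqref{plant} then equals $(1,0,0)^\top$. So $\bar x$, with the event times that the rule assigns to it, is an unbounded solution of~\eqref{sys}.

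It remains to treat the case where the event times accumulate at some $\bar t<\infty$. Carry out Steps~1--3 with the nonnegative integers in place of $\{t_i\}$, and start the first stage at $S=\bar t$. The resulting loop belongs to the class, and $g(p,u)=0$ for $p\le\bar t$. Hence $\bar x$ is a solution on $[0,\bar t)$ under the given rule, and it exhibits Zeno behavior.
\end{proof}

\begin{remark}
Let $\ell_0$ be unbounded and $n\ge3$. A universal rule exists for $\mathcal{P}(\ell_0,0)$. None exists for $\mathcal{P}(\ell_0,\ell_1)$ with a positive constant $\ell_1$, however small $\ell_1$ and $\tau$ are.

Some growth bound is needed even without delay: no rule is universal for all smooth delay-free loops that satisfy Assumption~\ref{Asm}. To see this, take $L_1=0$, $\kappa=1/2$, and $T=3\tau$ in the construction. Then $0<c(T)\le e^{-L_0\tau}$, so~\eqref{star} can be met by choosing $L_0$ anew at each stage. The resulting $f$ is smooth and delay-free. Since $A\le\kappa$, the derivative $\mathrm{D}^+|z|$ is still bounded above, and Step~3 gives global asymptotic stability. Uniformity is automatic for an autonomous ordinary differential equation, and Step~4 is unchanged.
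\end{remark}

We now return to the rule~\eqref{old} and identify what is gained from the large values of $b$ admitted in~\cite{Note}.

\begin{theorem}\label{Thm3}
Let $L_0,L_1\ge0$ be constants with $L_0+L_1>0$ and $\tau L_1e^{\tau L_0}\le1/e$. Let $\lambda^*$ be the least real root of~\eqref{char}, and let $a>0$.
\begin{itemize}
\item[(i)] If $b>\lambda^*$ and $\sigma=0$, then~\eqref{old} is universal for $\mathcal{P}(L_0,L_1)$. For each loop in this class, system~\eqref{sys} is UGAS and
\begin{equation}\label{KL}
\|x(t)\|\le\beta\big(\|\varphi\|_\tau+C_bK(1+L_0)a,\ t-t_0\big),\qquad t\ge t_0,
\end{equation}
where $C_b$ is the constant from Lemma~\ref{Lem2}.
\item[(ii)] If $0<b<\lambda^*$ and $n\ge3$, then for any $\sigma\ge0$ and $\chi,\alpha_1\in\mathcal{K}$, some loop in $\mathcal{P}(L_0,L_1)$ has an unbounded solution under~\eqref{old}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By~\eqref{LipG}, $\|d(t)\|\le K(1+L_0)ae^{-b(t-t_0)}$. Lemma~\ref{Lem2} gives~\eqref{KL} on the interval of existence. The second inequality in~\eqref{basic} then holds with $\rho(t)=ae^{-b(t-t_0)}$, which excludes Zeno behavior. Uniform boundedness and convergence follow from~\eqref{KL}, and stability follows as in Step~2 of the proof of Theorem~\ref{Thm1}.

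(ii) The inequality $\lambda<L_0+L_1e^{\lambda\tau}$ holds on the compact interval $[0,b]$. So for $\varrho<1$ close to $1$, the least root of~\eqref{char} with coefficients $\varrho L_0,\varrho L_1$ still exceeds $b$. Use these coefficients, with $R_0=0$, in the proof of Theorem~\ref{Thm2}. Along $\bar x$, the rule~\eqref{old} gives $t_{i+1}-t_i\ge ae^{-bt_{i+1}}$, and hence $N(t)\le1+te^{bt}/a$. By the second assertion of Lemma~\ref{Lem3}, condition~\eqref{star} can be met at every stage. This was the only point at which the absence of real roots was used, so the rest of that proof applies.
\end{proof}

\begin{remark}
Estimate~\eqref{KL} is the transient bound of the continuous-feedback system, with the initial norm increased by a multiple of $a$. For $L_0=0$ and $L_1=1$, the critical rate $\lambda^*$ increases from $1$ to $e$ as $\tau$ increases from $0$ to $1/e$. It thus stays finite up to and including the critical delay. Beyond that delay, for $n\ge3$, no decay rate and no other causal rule is universal.
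\end{remark}

\section{An Illustrative Example}\label{Sec5}

Consider the planar loop
\begin{equation}\label{ex}
\dot x=-x+u,\qquad k(x)=\|x\|^2Jx,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\end{equation}
with $t_0=0$. Under continuous feedback, $\|y(t)\|=e^{-t}\|y(0)\|$. We show that the rule $\|\epsilon\|=ae^{-bt}$ nevertheless fails for every $a,b>0$.

Put $r_i=\|x(t_i)\|$ and $v=1-e^{-(t-t_i)}$. On a hold interval, $x(t)=(1-v)x(t_i)+vr_i^2Jx(t_i)$, so
\[
\|\epsilon\|=vr_i\sqrt{1+r_i^4},\qquad\|x\|^2=r_i^2-2vr_i^2+\|\epsilon\|^2\ge r_i^2+\|\epsilon\|\Big(\|\epsilon\|-\frac{2}{r_i}\Big).
\]
Let $\rho_*=ae^{-b}$, and take $r_0$ so large that
\[
r_0^3\ge2a,\qquad r_0\ge\frac{4}{\rho_*},\qquad2a\sum_{i\ge0}\Big(r_0^2+\frac{i\rho_*^2}{2}\Big)^{-3/2}<1.
\]
If $r_i\ge r_0$, the next event occurs with $v\le a/r_i^3\le1/2$, so $t_{i+1}-t_i\le2a/r_i^3$. If also $t_{i+1}\le1$, then $r_{i+1}^2\ge r_i^2+\rho_*^2/2$. By induction, $t_i<1$ for all $i$ and $r_i\to\infty$. The solution exhibits Zeno behavior and escapes to infinity in finite time. In particular, the loop is not ISS with respect to $\epsilon$.

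On the other hand,~\eqref{ex} is polynomial and LES. By Corollary~\ref{Cor}, the rule~\eqref{rule} with $\omega(s)=e^s-1$ makes it UGAS. On each bounded set of initial data, convergence is exponential and the inter-event times have a positive lower bound.

Now add the term $\frac12x(t-\tau)$ to the plant, with any $\tau>0$. Continuous feedback gives $\mathrm{D}^+\|y\|\le-\|y\|+\frac12\|y_t\|_\tau$, so the classical Halanay inequality yields global exponential stability. For $R\ge2$, we may take $T_R$ constant and $\Lambda_R=O(R^2)$. By part 3) of Corollary~\ref{Cor}, the same rule gives the same conclusions without being changed.

\section{Conclusions}\label{Sec6}

We have characterized the Lipschitz classes $\mathcal{P}(\ell_0,\ell_1)$ in dimension at least three for which one event-triggering rule implements every stabilizing feedback. The condition is $\tau\ell_1e^{\tau\ell_0}\le1/e$. Under this condition, a self-tuning threshold needs no model, Lyapunov functional, or ISS property, and it has a semiglobal minimum inter-event time for locally exponentially stable loops. When the condition fails, every causal rule fails on some loop in the class. We have not settled necessity in dimensions one and two or the borderline $b=\lambda^*$ in Theorem~\ref{Thm3}, and we have not treated measurement noise or disturbances.

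\begin{thebibliography}{99}

\bibitem{ZGB}
K.~Zhang, B.~Gharesifard, and E.~Braverman, ``Event-triggered control for nonlinear time-delay systems,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022; arXiv:2206.03640.

\bibitem{Note}
K.~Zhang, B.~Gharesifard, and E.~Braverman, ``A note on stability of event-triggered control systems with time delays,'' arXiv:2207.03566, 2022.

\bibitem{Tabuada}
P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, pp.~1680--1685, 2007.

\bibitem{TH}
A.~R. Teel and J.~Hespanha, ``Examples of GES systems that can be driven to infinity by arbitrarily small additive decaying exponentials,'' \emph{IEEE Trans. Autom. Control}, vol.~49, pp.~1407--1410, 2004.

\bibitem{PANT}
R.~Postoyan, A.~Anta, D.~Ne\v{s}i\'c, and P.~Tabuada, ``A unifying Lyapunov-based framework for the event-triggered control of nonlinear systems,'' arXiv:1108.5504, 2011.

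\bibitem{Girard}
A.~Girard, ``Dynamic triggering mechanisms for event-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol.~60, pp.~1992--1997, 2015.

\bibitem{LJ}
T.~Liu and Z.-P. Jiang, ``Event-based control of nonlinear systems with partial state and output feedback,'' \emph{Automatica}, vol.~53, pp.~10--22, 2015.

\bibitem{PM}
A.~V. Proskurnikov and M.~Mazo, Jr., ``Lyapunov event-triggered stabilization with a known convergence rate,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020; arXiv:1803.08980.

\bibitem{BP}
A.~Borri and P.~Pepe, ``Event-triggered control of nonlinear systems with time-varying state delays,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.

\bibitem{DPT}
C.~De~Persis, R.~Postoyan, and P.~Tesi, ``Event-triggered control from data,'' arXiv:2208.11634, 2022.

\bibitem{SB}
J.~Schaa and T.~Berger, ``Event-triggered funnel control for output reference tracking of unknown nonlinear systems,'' arXiv:2610.22153, 2026.

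\bibitem{GL}
I.~Gy\H{o}ri and G.~Ladas, \emph{Oscillation Theory of Delay Differential Equations with Applications}. Oxford: Clarendon Press, 1991.

\bibitem{BH}
M.~Bena\"im and M.~W. Hirsch, ``Asymptotic pseudotrajectories and chain recurrent flows, with applications,'' \emph{J. Dynam. Differential Equations}, vol.~8, pp.~141--176, 1996.

\bibitem{BDPS}
L.~Backes, D.~Dragi\v{c}evi\'c, M.~Pituk, and L.~Singh, ``Weighted shadowing for delay differential equations,'' \emph{Arch. Math.}, vol.~119, pp.~539--552, 2022.

\bibitem{Driver}
R.~D. Driver, ``Linear differential systems with small delays,'' \emph{J. Differential Equations}, vol.~21, 1976.

\bibitem{Pituk}
M.~Pituk, ``Convergence to equilibria in a differential equation with small delay,'' \emph{Math. Bohem.}, vol.~127, pp.~293--299, 2002.

\end{thebibliography}

\end{document}
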